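# Sharp convergence rates of the entropy-like proximal algorithm and the exponential multiplier method for symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Chen and Pan's estimate $O(1/\sigma_k)$ for the entropy-like proximal algorithm can be improved on a fixed symmetric cone. The starting point and the parameters $\mu_k$ are prescribed, with $\sigma_k=\mu_1+\cdots+\mu_k\to\infty$, and the problems are convex, solvable and strictly feasible. On every nonpolyhedral symmetric cone, a positive nonincreasing sequence $\{\delta_k\}$ is, up to a constant factor, a lower bound for the objective errors of some problem if and only if $\sum\mu_k\delta_k<\infty$. On an orthant, the exact condition is $\sum\mu_k\sqrt{\delta_k/\sigma_k}<\infty$. We also treat the exponential multiplier method for linear programs that satisfy Slater's condition and have a nonempty bounded solution set. On a nonpolyhedral cone of rank $r$ with $\kappa$ simple factors, the worst-case order of the dual objective error is $\sigma_k^{-1/(1-2^{\kappa-r})}$ if no factor is a half-line, and $(\ln\sigma_k/\sigma_k)^{1/(1-2^{\kappa-r})}$ otherwise.

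**Key words.** Symmetric cone, entropy-like proximal algorithm, exponential multiplier method, convergence rate, lower bound.

## 1 Introduction

Linear, second-order cone and semidefinite programs are all problems over the cone of squares of a Euclidean Jordan algebra. A convergence proof written in this language usually gives one estimate for all of them, and leaves open whether the algorithm really behaves alike on the different cones. We answer this question for the objective values of the entropy-like proximal algorithm.

Let $\mathbb V$ be a Euclidean Jordan algebra with symmetric cone $\mathcal K$, and let $f:\mathbb V\to(-\infty,\infty]$ be closed, proper and convex. For the problem

$$f_*=\min\{f(x): x\in\mathcal K\},\tag{1}$$

the algorithm starts from $x^0\in\operatorname{int}(\mathcal K)$ and computes

$$x^k=\operatorname*{argmin}_{x\in\mathcal K}\Big\{f(x)+\frac1{\mu_k}H(x,x^{k-1})\Big\},\qquad H(x,y)=\operatorname{tr}(x\circ\ln x-x\circ\ln y+y-x),\tag{2}$$

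where $\mu_k>0$. Chen and Pan [6] proved that, for every solution $x^*$,

$$\Delta_k:=f(x^k)-f_*\le \frac{H(x^*,x^0)}{\sigma_k},\qquad \sigma_k:=\mu_1+\cdots+\mu_k .\tag{3}$$

Estimates of this form go back to Güler [12] for the quadratic proximal term, Chen and Teboulle [4] for Bregman distances, and Doljansky and Teboulle [8] for the semidefinite cone. By duality, (3) also bounds the dual objective error of the exponential multiplier method for the symmetric cone linear program (SCLP).

Lower bounds for related first-order methods are given in [1, 9], where the hard instance depends on the number of iterations. Local rates for Bregman methods under regularity conditions are studied in [2]. The work closest to our first result is that of Siegel and Wojtowytsch [14] on gradient flows of convex functions with minimizers. They showed that in an infinite-dimensional Hilbert space the error can dominate any decreasing integrable function. In $\mathbb R^n$, where trajectories have finite length, it cannot stay above a positive multiple of $1/(t\ln^2t)$.

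For linear objectives, convergence is exponential on the orthant [7, 16], and convergence of the entropic path on the semidefinite cone was proved in [11]. We know of no matching upper and lower bounds for (2) on general symmetric cones.

Our purpose is to supply such bounds. We fix $\mathcal K$, $x^0$ and $\{\mu_k\}$ with $\sigma_k\to\infty$, and consider solvable problems for which $\operatorname{dom}f$ meets $\operatorname{int}(\mathcal K)$. Theorem 4.1 identifies all positive nonincreasing sequences that, up to a constant factor, bound $\{\Delta_k\}$ from below for some $f$. It shows that the division found in [14] between finite and infinite dimension already occurs among finite-dimensional cones. Orthants behave like the real line, while every other symmetric cone, including the three-dimensional second-order cone, behaves like Hilbert space. For example, with constant parameters, a lower bound of order $1/(k\ln^\beta k)$ is possible on an orthant exactly when $\beta>2$, and on the other cones exactly when $\beta>1$.

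Theorem 5.1 gives the exact worst-case order of the dual objective error for the SCLP on each nonpolyhedral cone, assuming Slater's condition and a nonempty bounded solution set. The order is $\sigma_k^{-2}$ on one second-order cone, $\sigma_k^{-2}\ln^2\sigma_k$ on its product with an orthant, and $\sigma_k^{-4/3}$ on the $3\times3$ semidefinite cone. The proof builds on facial reduction [3] and the error bounds of Sturm [15] and Lourenço [13]. What we add is the effect of the entropy, including exactly when a logarithm appears, and a matching example on every such cone.

Section 2 collects the algebraic background, and Section 3 contains auxiliary results on $H$. Section 4 characterizes the attainable rates, Section 5 treats the SCLP, and Section 6 ends with some remarks.

## 2 Preliminaries on Jordan algebras and the algorithm

The algebraic facts below can be found in [10, Chapters III and IV]. The algebra $\mathbb V$ has rank $r$, unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, for which $\mathcal K$ is self-dual. Each $x$ has a spectral decomposition $x=\sum_j\lambda_j(x)c_j$ in a Jordan frame, with the eigenvalues in nonincreasing order. The functions $\ln$ and $\exp$ act on the eigenvalues, and $0\ln0=0$.

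The algebra is an orthogonal direct sum of simple ideals of ranks $r_1,\dots,r_\kappa$, which we call its *factors*. We write $x^{(i)}$ for the component of $x$ in the $i$th factor. A factor of rank one is a *half-line factor*. Put

$$d:=\sum_{i=1}^\kappa(r_i-1)=r-\kappa .$$

For an idempotent $u$, multiplication by $u$ has orthogonal eigenspaces $\mathbb V(u,1)$, $\mathbb V(u,\frac12)$ and $\mathbb V(u,0)$, which span $\mathbb V$. The first is a Euclidean Jordan algebra with unit $u$ and cone $\mathcal K\cap\mathbb V(u,1)$. We denote the orthogonal projection onto it by $\Pi_u$.

**Lemma 2.1** *The following statements hold.*

(a) *Let $c',c''$ be distinct members of a Jordan frame that lie in the same factor. There is an element $v$, called a link, with $c'\circ v=c''\circ v=v/2$ and $v^2=c'+c''$. It is orthogonal to the frame and to the links of other pairs. The span of $c',c'',v$ is isomorphic to the algebra of real symmetric $2\times2$ matrices.*

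(b) *If $x\in\mathcal K$ and $u$ is an idempotent, then $\|x-\Pi_ux\|^2\le2\operatorname{tr}(x)\langle e-u,x\rangle$.*

(c) *$\|\lambda(x)-\lambda(y)\|\le\|x-y\|$ for all $x,y\in\mathbb V$.*

**Proof.** (a) The Peirce space $\mathbb V(c',\frac12)\cap\mathbb V(c'',\frac12)$ is nonzero because the factor is simple. Its elements satisfy $v^2\in\mathbb Rc'+\mathbb Rc''$ and $\langle v^2,c'\rangle=\langle v^2,c''\rangle=\|v\|^2/2$. Take $\|v\|^2=2$. The other assertions follow from the orthogonality of the Peirce spaces and the multiplication table of $c',c'',v$.

(b) Write $x=x_1+x_{1/2}+x_0$ along the eigenspaces of $u$. Then $\langle e-u,x^2\rangle=\frac12\|x_{1/2}\|^2+\|x_0\|^2$. Now use $\operatorname{tr}(x)x-x^2\in\mathcal K$.

(c) Expand the squares and use $\langle x,y\rangle\le\lambda(x)^T\lambda(y)$; see [6, Lemma 3.1]. $\square$

Thus $\mathcal K$ is the orthant $\mathbb R^r_+$ if $d=0$, and by part (a) it is nonpolyhedral if $d\ge1$.

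Throughout, $x^0\in\operatorname{int}(\mathcal K)$ and $\{\mu_k\}$ are fixed, $\sigma_0=0$, and $\sigma_k\to\infty$. Our assumptions on (1) are:

**(A1)** The solution set $\mathcal X^*$ is nonempty.

**(A2)** $\operatorname{dom}f\cap\operatorname{int}(\mathcal K)\ne\emptyset$.

**Lemma 2.2** [6, Propositions 3.1, 4.1 and 4.2] *The function $H$ is nonnegative and continuous on $\mathcal K\times\operatorname{int}(\mathcal K)$, is strictly convex in its first argument, and has bounded level sets in each argument. Under (A1) and (A2), the following hold.*

(a) *$x^k$ is the unique point of $\operatorname{int}(\mathcal K)$ with $\mu_k^{-1}(\ln x^{k-1}-\ln x^k)\in\partial f(x^k)$.*

(b) *$\{x^k\}$ is bounded, $\{\Delta_k\}$ is nonincreasing, and*

$$\mu_k\big(f(x^k)-f(x)\big)\le H(x,x^{k-1})-H(x,x^k)\qquad\forall x\in\mathcal K.\tag{4}$$

## 3 Auxiliary results on the distance-like function

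We first need a length estimate on the orthant. The next lemma and its weighted potential are adapted from Zolotov [17, Lemma 11], who works in metric spaces. We delete one index at a time, which avoids the triangle inequality.

**Lemma 3.1** *Let $m\ge3$ and $0<\vartheta\le1$. Let $D(i,j)\in[0,B]$, for $0\le i\le j\le N$, be nondecreasing in $j$, with $D(i,i)=0$. Call a triple $i<j<k$ straight if $D(i,k)\ge D(i,j)+\vartheta D(j,k)$. If every set of $m$ indices contains a straight triple, then*

$$\sum_{i=0}^{N-1}D(i,i+1)\le\big(m+(2m/\vartheta)^m\big)B .$$

**Proof.** We maintain an increasing list of indices, initially $(0)$. For $n=1,\dots,N$, append $n$, and then delete middle elements of straight triples, one at a time, until no straight triple remains. Every triple used in this round ends with $n$, and the list never has more than $m$ entries.

Denote the entries by $p_1,p_2,\dots$, repeating the last one indefinitely. Put $\epsilon=\vartheta/(2m)$ and

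$$R_a=\sum_{b=a+1}^mD(p_a,p_b),\qquad S=\sum_{a=1}^m\epsilon^aR_a .$$

Then $0\le S\le mB$, and appending an index does not decrease $S$.

Suppose that $p_j$ is deleted because $(p_i,p_j,n)$ is straight. For $a<j$, the sum $R_a$ increases by $D(p_a,n)-D(p_a,p_j)\ge0$. For $a=i$, this increase is at least $\vartheta D(p_j,n)$. For $j\le a<m$, the new $R_a$ is at least the old $R_{a+1}$. Finally, the old $R_j$ is at most $mD(p_j,n)$. Hence $S$ increases by at least

$$(\epsilon^{j-1}\vartheta-m\epsilon^j)D(p_j,n)\ge m\epsilon^mD(p_j,p_j+1).$$

The deleted indices therefore contribute at most $\epsilon^{-m}B$ to the sum in the statement. The surviving indices contribute at most $mB$. $\square$

**Lemma 3.2** *Let $\mathcal K=\mathbb R^r_+$, and let $z^0,\dots,z^N\in\operatorname{int}(\mathcal K)$ and $B\ge0$ satisfy $H(z^k,z^j)\le H(z^k,z^i)\le B^2$ whenever $i\le j\le k$. Then*

$$\sum_{k=1}^N\sqrt{H(z^k,z^{k-1})}\le C_rB,$$

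*where $C_r$ depends only on $r$.*

**Proof.** Let $\varphi(a,b)=a\ln(a/b)-a+b$. We claim that, if $b$ lies between the positive numbers $a$ and $c$, then

$$\varphi(a,c)-\varphi(a,b)\ge\max\Big\{\varphi(b,c),\ \sqrt{\varphi(a,b)\varphi(b,c)}\Big\}.\tag{5}$$

The left side equals $\varphi(b,c)+(a-b)\ln(b/c)$, which gives the first bound. For the second, assume $b=1$ by homogeneity, and note that $\varphi(a,1)\le(a-1)^2$. If $a\ge1\ge c$, the left side is at least $(a-1)|\ln c|$, while $\varphi(1,c)\le\ln^2c$. If $a\le1\le c$, it equals $c-1-a\ln c\ge(1-a)(c-1)$, while $\varphi(1,c)\le(c-1)^2$. This proves (5).

Put $y^i=z^{N-i}$ and $D(i,j)=\sqrt{H(y^i,y^j)}$, which is nondecreasing in $j\ge i$. Color each pair $i<j$ by the set $\{l:y^i_l\ge y^j_l\}$ together with one coordinate $l$ that maximizes $\varphi(y^i_l,y^j_l)$. By Ramsey's theorem, there is $m=m(r)$ such that any $m$ indices contain a monochromatic triple $i<j<k$.

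For such a triple, (5) applies in every coordinate. Moreover, one coordinate carries at least the fraction $1/r$ of both $H(y^i,y^j)$ and $H(y^j,y^k)$. With $X=D(i,j)$ and $Y=D(j,k)$, we obtain

$$D(i,k)^2\ge X^2+\max\{Y^2,XY/r\}\ge\Big(X+\frac Y{4r}\Big)^2 .$$

Lemma 3.1 applies with $\vartheta=1/(4r)$. $\square$

Length estimates for Bregman methods under Kurdyka–Łojasiewicz-type assumptions can be found in [5]. We cannot use them here, since our objectives are arbitrary convex functions.

The last lemma of this section turns a suitable sequence into a run of the algorithm. We write $t_+=\max\{t,0\}$.

**Lemma 3.3** *Let $\mathbb W$ be a subspace of $\mathbb V$ with orthogonal projection $\Pi$. Let $\{x^k\}_{k\ge1}\subset\operatorname{int}(\mathcal K)\cap(x^1+\mathbb W)$ be convergent, and suppose that $g^k:=(\ln x^k-\ln x^{k-1})/\mu_k$ is bounded. Suppose that $w^j\in\mathbb W$, $j\ge1$, satisfy $\sum_j\|w^j\|<\infty$ and*

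$$\Pi g^1=\sum_{j\ge1}w^j,\qquad \Pi g^k=\sum_{j>k}w^j\quad(k\ge2),\qquad (k-j)\langle w^j,x^k-x^j\rangle\ge0\quad(j,k\ge1).\tag{6}$$

*Then there is a Lipschitz convex function $f:\mathbb V\to\mathbb R$ satisfying (A1) and (A2) for which (2) generates $\{x^k\}$, and*

$$\Delta_k=\sum_{j>k}\langle w^j,x^j-x^k\rangle\qquad(k\ge1).\tag{7}$$

**Proof.** Let $M=\sup_k\|g^k\|$ and

$$f(x)=\sum_{j\ge1}\langle w^j,x^j-x\rangle_++M\,\|(I-\Pi)(x-x^1)\| .$$

This function is nonnegative, convex and Lipschitz. By the sign condition in (6), it vanishes at $\lim_kx^k$, so $f_*=0$ is attained. The same condition gives (7).

At $x^k$, the $j$th term of the series has the subgradient $-w^j$ if $j\ge k$, and the subgradient $0$ if $j\le k$. The last term of $f$ has the subgradient $-(I-\Pi)g^k$. Adding these, we get $-g^k\in\partial f(x^k)$, and Lemma 2.2 (a) completes the proof. $\square$

## 4 Attainable convergence rates of the algorithm

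**Definition 4.1** *A positive nonincreasing sequence $\{\delta_k\}_{k\ge1}$ is attainable if there are a closed proper convex function $f$ satisfying (A1) and (A2) and a constant $\eta>0$ such that $\Delta_k\ge\eta\delta_k$ for all $k\ge1$.*

We begin with the restrictions on the errors. Part (a) below is the usual consequence of (4). Part (b) follows the idea of [14] that finite length forces faster decay.

**Proposition 4.1** *Assume (A1) and (A2).*

(a) *On every symmetric cone, $\sum_k\mu_k\Delta_k<\infty$ and $\sigma_k\Delta_k\to0$.*

(b) *If $\mathcal K=\mathbb R^r_+$, then $\sum_k\mu_k\sqrt{\Delta_k/\sigma_k}<\infty$.*

**Proof.** (a) Sum (4) with $x\in\mathcal X^*$. The second assertion follows from $(\sigma_k-\sigma_j)\Delta_k\le\sum_{n>j}\mu_n\Delta_n$ by letting first $k$ and then $j$ tend to infinity.

(b) For $0\le i\le k\le j$ with $j\ge1$, inequality (4) gives

$$0\le\sum_{n=i+1}^k\mu_n(\Delta_n-\Delta_j)\le H(x^j,x^i)-H(x^j,x^k).\tag{8}$$

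Thus Lemma 3.2 applies to every finite subsequence of $\{x^k\}$, with $B^2=\sup_jH(x^j,x^0)<\infty$.

Let $k_0=1$, and let $k_{l+1}$ be the first $k>k_l$ with $\Delta_k\le\Delta_{k_l}/2$. Put $S_l=\sum_{k_l\le n<k_{l+1}}\mu_n$. For $n$ in this range, $\Delta_n\ge\Delta_{k_l}/2$. For $j=k_{l+3}-1\ge k_{l+2}$, we have $\Delta_j\le\Delta_{k_l}/4$. Hence (8) yields

$$S_l\Delta_{k_l}\le4H(x^{k_{l+3}-1},x^{k_l-1}).$$

Applying Lemma 3.2 to each residue class of $l$ modulo $3$, we get $\sum_l\sqrt{S_l\Delta_{k_l}}\le6C_rB$. Since $\mu_n/\sqrt{\sigma_n}\le2(\sqrt{\sigma_n}-\sqrt{\sigma_{n-1}})$, it follows that

$$\sum_n\mu_n\sqrt{\Delta_n/\sigma_n}\le2\sum_l\sqrt{S_l\Delta_{k_l}}\le12C_rB.\qquad\square$$

To show that there are no further restrictions, we first replace $\sqrt{\sigma_k\delta_k}$ by a slowly varying sequence. Put $\alpha_k=\mu_k/\sigma_k\in(0,1]$, so that $\sigma_{k-1}=(1-\alpha_k)\sigma_k$.

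**Lemma 4.1** *Let $p\in\{1,2\}$, and let $\{\delta_k\}$ be positive and nonincreasing with $\sum_k\alpha_k(\sigma_k\delta_k)^{p/2}<\infty$. There are numbers $h_k\in(0,\frac1{20}]$ and $\eta>0$ such that the following hold, where $t_k:=\sum_{i=1}^k\alpha_ih_i$.*

(a) *$\sum_k\alpha_kh_k^p\le1$, and $|h_{k-1}-h_k|\le\alpha_kh_k/10$ for $k\ge2$.*

(b) *$\displaystyle\sum_{j>k}\frac{\alpha_jh_j}{\sigma_{j-1}}(t_j-t_k)\ge\eta\delta_k$ for $k\ge1$.*

**Proof.** (a) Define

$$s_k=\sum_{i=1}^k\alpha_i,\qquad a_k=(\sigma_k\delta_k)^{p/2},\qquad B_k=\sum_{j\ge1}\alpha_ja_j\exp(-|s_k-s_j|/20).$$

The sequence $\{B_k\}$ is bounded, and $|\ln(B_{k-1}/B_k)|\le\alpha_k/20$. Comparison with an integral gives

$$\sum_k\alpha_k\exp(-|s_k-s_j|/20)\le40\exp(1/20),$$

so $\sum_k\alpha_kB_k<\infty$. Therefore $h_k=\epsilon B_k^{1/p}$ lies in $(0,\frac1{20}]$ and satisfies (a) when $\epsilon>0$ is small.

(b) For $j\le k$, we have $\exp(s_j-s_k)\ge\prod_{j<i\le k}(1-\alpha_i)=\sigma_j/\sigma_k$ and $a_j\ge a_k\sigma_j/\sigma_k$. Hence

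$$B_k\ge\frac{a_k}{\sigma_k^2}\sum_{j\le k}\mu_j\sigma_j\ge\frac{a_k}2,$$

and so $h_k^2\ge\epsilon^2\sigma_k\delta_k/4$.

For $n\in\{1,2\}$ and $j\ge2$, part (a) gives

$$\frac{h_{j-1}^n}{\sigma_{j-1}}-\frac{h_j^n}{\sigma_j}=\frac{h_{j-1}^n-(1-\alpha_j)h_j^n}{\sigma_{j-1}}\le\frac{2\alpha_jh_j^n}{\sigma_{j-1}} .$$

By telescoping, $\sum_{j>k}\alpha_jh_j^n/\sigma_{j-1}\ge h_k^n/(2\sigma_k)$. Using this first for $n=1$ and then for $n=2$, together with $h_{i-1}\ge0.9h_i$, we find that the sum in (b) is

$$\sum_{i>k}\alpha_ih_i\sum_{j\ge i}\frac{\alpha_jh_j}{\sigma_{j-1}}\ge\frac12\sum_{i>k}\frac{\alpha_ih_ih_{i-1}}{\sigma_{i-1}}\ge\frac{h_k^2}{5\sigma_k}\ge\frac{\epsilon^2}{20}\delta_k.\qquad\square$$

The next lemma is the main construction. In its application, $\xi_k$ represents an iterate in a disc-shaped section of $\mathcal K$, and $\zeta_k$ represents its logarithm. The points $\zeta_k$ follow a perturbed parabola with focus at the origin. The total perturbation is controlled by $\sum\alpha_kh_k^2$, so $\sum\alpha_kh_k$ is allowed to diverge.

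**Lemma 4.2** *Let $h_k$ and $t_k$ be given by Lemma 4.1 with $p=2$. Let $\rho_0>0$ and $\theta_0=1/20$. There are $\rho_k>0$ and $\theta_k$, $k\ge1$, such that the vectors*

$$\zeta_k=\rho_k(\cos\theta_k,\sin\theta_k),\qquad \xi_k=\tanh\rho_k\,(\cos\theta_k,\sin\theta_k)\qquad(k\ge0),$$

$$G_k=(\zeta_k-\zeta_{k-1})/\mu_k\quad(k\ge1),\qquad \omega_j=G_{j-1}-G_j\quad(j\ge2)$$

*have the following properties.*

(a) *$\{\xi_k\}$ converges, $G_k\to0$, and $\sum_j|\omega_j|<\infty$.*

(b) *$\omega_j^T(\xi_k-\xi_j)\ge0$ for $k>j\ge2$. Moreover, there is $\eta'>0$ such that*

$$\omega_j^T(\xi_j-\xi_k)\ge\eta'\frac{\alpha_jh_j}{\sigma_{j-1}}(t_j-t_k)\qquad(1\le k<j).$$

(c) *If $\rho_0=1$, then $\zeta_0^T(\xi_k-\xi_1)\ge0$ for all $k\ge1$.*

**Proof.** Put $R=\rho_0\sin^2(\theta_0/2)$, $P_0=\rho_0\cos^2(\theta_0/2)$ and $Q_0=\rho_0\sin\theta_0$. Then $\zeta_0=(P_0-R,Q_0)$ and $Q_0^2=4RP_0$. With $\tilde h_k=h_k-5h_k^2>0$, define

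$$P_k=\frac{P_{k-1}}{1-2\alpha_kh_k},\qquad Q_k=\frac{Q_{k-1}}{1-\alpha_k\tilde h_k},\qquad \zeta_k=(P_k-R,\,Q_k).$$

Both coordinates of $\zeta_k$ are positive and increasing, so $\rho_k$ increases. Also,

$$\frac{\tan\theta_k}{\tan\theta_{k-1}}\le\frac{1-2\alpha_kh_k}{1-\alpha_k\tilde h_k}\le1-\alpha_kh_k .$$

Thus $\theta_k$ is positive and decreasing, and $\tan\theta_k\ge\exp(t_j-t_k)\tan\theta_j$ for $k<j$. It follows that

$$\theta_k-\theta_j\ge\tfrac12(\tan\theta_k-\tan\theta_j)\ge\tfrac12\theta_j(t_j-t_k)\qquad(k<j).\tag{9}$$

Next,

$$\frac{Q_{k-1}^2/P_{k-1}}{Q_k^2/P_k}=1+\frac{10\alpha_kh_k^2+\alpha_k^2\tilde h_k^2}{1-2\alpha_kh_k}\in[1,\ 1+13\alpha_kh_k^2],$$

so $4R\exp(-13)\le Q_k^2/P_k\le4R$. The upper bound implies $\rho_k\le P_k+R$. Since $\theta_k\ge\tan(\theta_k/2)$, we conclude that

$$\tan\frac{\theta_k}2=\frac{Q_k}{\rho_k+P_k-R}\ge\frac{Q_k}{2P_k},\qquad P_k\theta_k^2\ge R\exp(-13).\tag{10}$$

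We now locate $\omega_j$. By definition, $G_k=\sigma_k^{-1}(2h_kP_k,\ \tilde h_kQ_k)$. Fix $j\ge2$ and write $h_{j-1}=(1+\alpha_j\beta)h_j$, where $|\beta|\le1/10$. Substitution gives

$$\omega_j=\frac{\alpha_jh_j}{\sigma_{j-1}}\,(2P_jU,\ Q_jV),$$

where

$$U=1+\beta-2h_{j-1},\qquad V=\beta(1-5h_j-5h_{j-1})+(1-5h_j)(1-\tilde h_{j-1}).$$

Since all $h_k\le1/20$, we have $U\ge0.8$ and $V\ge-0.1+0.75\cdot0.95>0$. Since $h_{j-1}\le1.1h_j$, we also have

$$U-V\ge5h_j-2h_{j-1}-\tfrac12(h_j+h_{j-1})>0.$$

In view of (10), the polar angle $\phi_j$ and the length of $\omega_j$ therefore satisfy

$$0<\phi_j\le\theta_j/2,\qquad |\omega_j|\ge\alpha_jh_jP_j/\sigma_{j-1}.\tag{11}$$

(a) The sequence $\{\xi_k\}$ converges because $\rho_k$ and $\theta_k$ are monotone. For $k\ge2$,

$$P_k/P_{k-1}\le(1-\alpha_k/2)^{-1}\le(\sigma_k/\sigma_{k-1})^{1/2}.$$

Hence $P_k=O(\sqrt{\sigma_k})$, and $Q_k^2\le4RP_k$ then gives $G_k\to0$. The vectors $\omega_j$ have positive coordinates and sum to $G_1$, so their series converges absolutely.

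(b) We have $\omega_j^T\xi_k=|\omega_j|\tanh\rho_k\cos(\theta_k-\phi_j)$, and all these cosines are positive. If $k>j$, then $\rho_k\ge\rho_j$, and (11) gives $|\theta_k-\phi_j|\le\theta_j-\phi_j$. This proves the first inequality.

If $k<j$, then $\rho_k\le\rho_j$ and $\theta_k-\phi_j\ge\theta_j-\phi_j\ge\theta_j/2$. By the mean value theorem and (9),

$$\omega_j^T(\xi_j-\xi_k)\ge|\omega_j|\tanh\rho_0\,\sin(\theta_j/2)\,(\theta_k-\theta_j)\ge\frac{\tanh\rho_0}8\,|\omega_j|\,\theta_j^2\,(t_j-t_k).$$

The second inequality now follows from (10) and (11).

(c) Here $1\le\rho_1\le P_1+R\le2$. Put $s=1-\rho_1/\rho_k\in[0,1)$. Then $\rho_k\ge\rho_1+s$, so

$$\tanh\rho_k-\tanh\rho_1\ge s/\cosh^23\ge s/102.$$

From $Q_k\ge Q_1$ we get $\sin\theta_k\ge(1-s)\sin\theta_1$. Together with $\cos\theta_k\ge\cos\theta_1$, this gives

$$\cos(\theta_0-\theta_k)-\cos(\theta_0-\theta_1)\ge-s\theta_0^2.$$

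As $\cos(\theta_0-\theta_k)\ge1/2$, we obtain $\zeta_0^T(\xi_k-\xi_1)\ge s/204-s/400\ge0$. $\square$

We can now prove the first main result.

**Theorem 4.1** *Let $x^0\in\operatorname{int}(\mathcal K)$ and $\mu_k>0$ with $\sigma_k\to\infty$ be arbitrary, and let $\{\delta_k\}$ be positive and nonincreasing.*

(a) *If $\mathcal K$ is nonpolyhedral, then $\{\delta_k\}$ is attainable if and only if $\sum_k\mu_k\delta_k<\infty$.*

(b) *If $\mathcal K$ is an orthant, then $\{\delta_k\}$ is attainable if and only if $\sum_k\mu_k\sqrt{\delta_k/\sigma_k}<\infty$.*

*In both cases, an attainable sequence is attained by a Lipschitz convex function on $\mathbb V$ for which the iterates converge.*

**Proof.** Necessity follows from Proposition 4.1. The two summability conditions are the hypothesis of Lemma 4.1 for $p=2$ and $p=1$, respectively. Let $h_k$ and $t_k$ be given by that lemma.

(a) Some factor has rank at least two. Take $c',c'',v$ as in Lemma 2.1 (a), and put $u=c'+c''$ and $\mathbb W=\operatorname{span}\{c'-c'',v\}$. Every $w\in\mathbb W$ satisfies

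$$u\circ w=w,\qquad \langle u,w\rangle=0,\qquad w^2=\tfrac12\|w\|^2u.$$

Choose a linear bijection $J:\mathbb R^2\to\mathbb W$ with $\langle J\xi,J\xi'\rangle=2\xi^T\xi'$. After composing $J$ with a rotation, we may assume that the projection of $\ln x^0$ onto $\mathbb W$ is $J\bar\zeta$, where $\bar\zeta=\bar\rho(\cos\theta_0,\sin\theta_0)$ and $\bar\rho\ge0$. Apply Lemma 4.2 with $\rho_0=\bar\rho$ if $\bar\rho>0$, and with $\rho_0=1$ otherwise. Define

$$x^k=e+J\xi_k\quad(k\ge1),\qquad w^1=J(\zeta_0-\bar\zeta)/\mu_1,\qquad w^j=J\omega_j\quad(j\ge2).$$

The elements $\frac12(u\pm J\zeta_k/\rho_k)$ and $e-u$ are orthogonal idempotents with sum $e$. The corresponding coefficients of $x^k$ are $1\pm\tanh\rho_k=\exp(\pm\rho_k)/\cosh\rho_k$ and $1$. Hence $x^k\in\operatorname{int}(\mathcal K)$ and

$$\ln x^k=J\zeta_k-(\ln\cosh\rho_k)\,u\qquad(k\ge1).$$

In the notation of Lemma 3.3, this gives $\Pi g^1=JG_1+w^1$ and $\Pi g^k=JG_k$ for $k\ge2$. The sequence $\{g^k\}$ is bounded, because $\{G_k\}$ is bounded and $\ln\cosh$ is $1$-Lipschitz.

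Lemma 4.2 (a) gives the convergence of $\{x^k\}$, the summability of $\|w^j\|$ and the two identities in (6). Lemma 4.2 (b) gives the sign condition for $j\ge2$. For $j=1$, either $w^1=0$ or Lemma 4.2 (c) applies. Thus Lemma 3.3 provides $f$. By (7), Lemma 4.2 (b) and Lemma 4.1 (b), we have $\Delta_k\ge2\eta\eta'\delta_k$.

(b) Let $c'$ be the first coordinate vector and $\mathbb W=\mathbb Rc'$. Obtain $x^k$ from $x^0$ by multiplying its first coordinate by $\exp(t_k)$. This sequence converges, since $t_k$ increases and $t_k\le1$. Moreover, $g^k=(h_k/\sigma_k)c'\to0$.

Put $w^1=0$ and $w^j=g^{j-1}-g^j$ for $j\ge2$. By Lemma 4.1 (a), the first coordinate of $w^j$ is at least $0.9\,\alpha_jh_j/\sigma_{j-1}$. Also, $x_1^j-x_1^k\ge x_1^0(t_j-t_k)$ for $j>k$. Hence Lemma 3.3 applies, and Lemma 4.1 (b) gives $\Delta_k\ge0.9\,x_1^0\eta\delta_k$. $\square$

**Corollary 4.1** (a) *For constant $\mu_k$ and $\beta\ge0$, the sequence $1/(k\ln^\beta(k+1))$ is attainable on a nonpolyhedral cone if and only if $\beta>1$, and on an orthant if and only if $\beta>2$.*

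(b) *On every symmetric cone, and for every positive sequence $\epsilon_k\to0$, some problem satisfying (A1) and (A2) has $\limsup_k\sigma_k\Delta_k/\epsilon_k=\infty$.*

**Proof.** Part (a) is immediate. For (b), choose $k_1<k_2<\cdots$ with $\epsilon_{k_n}\le16^{-n}$, and let $\delta_k=\sum_{n:k_n\ge k}4^{-n}/\sigma_{k_n}$. Then $\sum\mu_k\delta_k=\sum4^{-n}$ and $\sum\mu_k\sqrt{\delta_k/\sigma_k}\le2\sum2^{-n}$. So $\{\delta_k\}$ is attainable, and $\sigma_{k_n}\delta_{k_n}/\epsilon_{k_n}\ge4^n$. $\square$

Thus $o(1/\sigma_k)$ is the best termwise upper bound on every cone. The cones differ in how slowly the whole error sequence can decrease.

## 5 The exact rate of the exponential multiplier method for SCLP

Let $A(y)=c-\sum_{i=1}^my_ia_i$, and consider

$$\text{(SCLP)}\qquad\min\{-b^Ty: A(y)\in\mathcal K\}$$

under the assumptions made in [6]:

**(S1)** (SCLP) has a nonempty bounded set of solutions.

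**(S2)** $A(\hat y)\in\operatorname{int}(\mathcal K)$ for some $\hat y$.

The dual problem amounts to minimizing $\langle c,x\rangle$ over

$$\mathcal F=\{x\in\mathcal K:\langle a_i,x\rangle=b_i,\ i=1,\dots,m\}.$$

Its solution set $\mathcal X^*$ is nonempty, and its level sets are compact. Let $\bar x$ be the minimizer of $H(\cdot,x^0)$ on $\mathcal X^*$, and write $\Delta(x)=\langle c,x-\bar x\rangle$ for the dual objective error.

The exponential multiplier method, which is well defined by [6, Lemma 5.3], is

$$y^k\in\operatorname*{argmin}_y\Big\{-b^Ty+\mu_k^{-1}\operatorname{tr}\exp\big(\ln x^{k-1}-\mu_kA(y)\big)\Big\},\qquad x^k=\exp\big(\ln x^{k-1}-\mu_kA(y^k)\big).\tag{12}$$

The optimality condition for $y^k$ says that $x^k\in\mathcal F$. Telescoping shows that $\ln x^k-\ln x^0+\sigma_kc$ lies in the span of the $a_i$. This gives the familiar relation with the entropic path (compare [11]):

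$$x^k=x(\sigma_k),\qquad x(t):=\operatorname*{argmin}_{x\in\mathcal F}\{t\Delta(x)+H(x,x^0)\}.\tag{13}$$

In this section $\mathcal K$ is nonpolyhedral, so $d\ge1$. Let $\chi=1$ if there is a half-line factor, and $\chi=0$ otherwise. Put

$$\gamma=2^{-d},\qquad\Omega(\delta)=\delta^\gamma\big(\ln(1/\delta)\big)^\chi,\qquad\Omega(0)=0,\qquad\psi(t)=\Big(\frac{(\ln t)^\chi}t\Big)^{1/(1-\gamma)} .$$

The letter $C$ denotes positive constants that depend on the problem and on $x^0$.

The first lemma bounds how much $H(\cdot,x^0)$ can be lowered by leaving $\mathcal X^*$. Its proof begins with the facial reduction argument of [13, 15], in which $\gamma$ arises as an error bound exponent. We follow the factors separately in order to decide when the logarithm is needed.

**Lemma 5.1** *Under (S1) and (S2), every $x\in\mathcal F$ with $\Delta(x)\le1/3$ satisfies*

$$H(\bar x,x^0)-H(x,x^0)\le C\,\Omega(\Delta(x)).$$

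**Proof.** The points in question form a bounded set. Write $\delta=\Delta(x)$ and $\mathcal L=\{c,a_1,\dots,a_m\}^\perp$, so that $\mathcal X^*=(\bar x+\mathcal L)\cap\mathcal K$.

*Step 1: a chain of idempotents.* We construct idempotents $e=e_0,e_1,\dots,e_\ell$, independent of $x$, with $\mathcal X^*\subset\mathbb V_j:=\mathbb V(e_j,1)$. Put

$$E_j=\delta+\|x-\Pi_{e_j}x\|,\qquad T_j=\langle e-e_j,x\rangle .$$

Since $e-e_j\perp\mathbb V_j$, we have $T_j\le CE_j$. Since $(\mathcal L\cap\mathbb V_j)^\perp=\mathcal L^\perp+\mathbb V_j^\perp$, every fixed $g\perp\mathcal L\cap\mathbb V_j$ satisfies

$$|\langle g,x-\bar x\rangle|\le CE_j.\tag{14}$$

If $\mathcal X^*$ meets the relative interior of $\mathcal K\cap\mathbb V_j$, stop with $\ell=j$. This includes the case $e_j=0$. Otherwise, separation within $\mathbb V_j$ gives a nonzero $z\in\mathcal K\cap\mathbb V_j$ orthogonal to $\bar x$ and to $\mathcal L\cap\mathbb V_j$. Let $e_j-e_{j+1}$ be the sum of the spectral idempotents of $z$ with positive eigenvalues. By (14),

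$$\langle e_j-e_{j+1},x\rangle\le C\langle z,x\rangle\le CE_j,$$

and hence

$$T_{j+1}\le CE_j.\tag{15}$$

On $\mathcal X^*$ we have $E_j=0$, so Lemma 2.1 (b) gives $\mathcal X^*\subset\mathbb V_{j+1}$. The construction stops because the integers $\operatorname{tr}e_j$ strictly decrease.

*Step 2: estimates along the chain.* For $1\le j\le\ell$, let

$$I_j=\{i:\ e_j^{(i)}\ne0,\ e_j^{(i)}\ne e_{j-1}^{(i)}\}.$$

The index $i$ belongs to at most $r_i-1$ of these sets, so $\sum_j|I_j|\le d$.

Consider the $i$th component of $x-\Pi_{e_j}x$. If $e_j^{(i)}=e_{j-1}^{(i)}$, its norm is at most $E_{j-1}$. If $e_j^{(i)}=0$, its norm is at most $\operatorname{tr}x^{(i)}\le T_j$. If $i\in I_j$, we apply Lemma 2.1 (b) in that factor. Together with (15), this gives

$$E_j\le CE_{j-1}+C\sum_{i\in I_j}\sqrt{\operatorname{tr}(x^{(i)})\,E_{j-1}}.\tag{16}$$

We start from $E_0=\delta$. Each nonempty $I_j$ at most halves the exponent of $\delta$, and each empty one preserves it. Therefore

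$$E_\ell\le C\delta^\gamma,\qquad T_\ell\le C\delta^\gamma.\tag{17}$$

We claim that

$$\chi=0\quad\Longrightarrow\quad T_\ell\le C\delta^{\gamma'}\ \text{ for some }\gamma'>\gamma.\tag{18}$$

If $\ell=0$, then $T_\ell=0$. If fewer than $d$ of $I_1,\dots,I_{\ell-1}$ are nonempty, then (15) gives the claim with $\gamma'=2\gamma$.

In the remaining case, all nonempty $I_j$ are singletons, $I_\ell$ is empty, and each index $i$ occurs exactly $r_i-1\ge1$ times. Since $e_\ell\ne e_{\ell-1}$, some $i$ has $e_\ell^{(i)}=0$. For this index, $\operatorname{tr}x^{(i)}\le T_\ell\le C\delta^\gamma$. At a step with $I_j=\{i\}$, inequality (16) now turns an exponent $\beta>0$ into $\min\{\beta,(\beta+\gamma)/2\}$, which exceeds $\beta/2$. Repeating the derivation of (17) with this improved step proves (18).

*Step 3: the entropy.* On $\mathcal K\cap\mathbb V_\ell$, the function $H(\cdot,x^0)$ differs by a constant from the distance-like function of the algebra $\mathbb V_\ell$, centered at the point whose logarithm in $\mathbb V_\ell$ is $\Pi_{e_\ell}\ln x^0$. Apply Lemma 2.2 (a) in $\mathbb V_\ell$ to the indicator function of $\bar x+(\mathcal L\cap\mathbb V_\ell)$. It shows that $\bar x$ lies in the relative interior of $\mathcal K\cap\mathbb V_\ell$, and that

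$$g:=\ln(\bar x+e-e_\ell)-\ln x^0$$

is orthogonal to $\mathcal L\cap\mathbb V_\ell$. Both statements are trivial if $e_\ell=0$.

If $\delta=0$, the lemma follows from the definition of $\bar x$. Otherwise, put $x'=\bar x+\delta(e-e_\ell)\in\operatorname{int}(\mathcal K)$. Then $\ln x'-\ln x^0=g+(\ln\delta)(e-e_\ell)$, and the definition of $H$ gives

$$H(\bar x,x^0)-H(x,x^0)=H(\bar x,x')-H(x,x')-\langle g,x-\bar x\rangle+T_\ell\ln(1/\delta).$$

Here $H(\bar x,x')=\delta\operatorname{tr}(e-e_\ell)$ and $H(x,x')\ge0$. By (14), the right side is at most $r\delta+CE_\ell+T_\ell\ln(1/\delta)$. The result follows from (17) and (18). $\square$

The next example is a version of Sturm's chain of quadratic constraints [15] that passes through all the factors. Its last variable is coupled to the eigenvalues, so that it changes the entropy.

**Lemma 5.2** *There is an SCLP over $\mathcal K$ satisfying (S1) and (S2) with the following property. For every sufficiently small $\delta>0$, some $x\in\mathcal F$ has $\Delta(x)=\delta$ and*

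$$H(\bar x,x^0)-H(x,x^0)\ge\gamma\,\Omega(\delta).$$

**Proof.** Fix a Jordan frame and choose one of its members in each factor as an *anchor*. List the remaining members as $c_1,\dots,c_d$. Let $u_j$ be the anchor in the factor of $c_j$, and let $v_j$ be a link of $c_j$ and $u_j$. If $\chi=1$, let $c_{d+1}$ be the anchor of one half-line factor, and otherwise let $c_{d+1}=0$. Put $u=e-c_1-\cdots-c_{d+1}$, and note that $\operatorname{tr}u\ge1$.

Choose $\Lambda\ge d+2$ with

$$\ln\Lambda\ge2+|\langle\ln x^0,\,v_d+c_{d+1}-u\rangle| .$$

For $\tau=(\tau_0,\dots,\tau_d)$, define

$$X(\tau)=(\Lambda-\tau_d)u+\sum_{j=1}^d(\tau_{j-1}c_j+\tau_jv_j)+\tau_dc_{d+1}.$$

Describe the affine range of $X$ by equations $\langle a_i,x\rangle=b_i$ with linearly independent $a_i$, and take $c=c_1$. The dual objective is then $\langle c,X(\tau)\rangle=\tau_0$, which is nonnegative on $\mathcal F$.

Suppose that $X(\tau)\in\mathcal K$ and $\tau_{j-1}=0$ for some $1\le j\le d$. Lemma 2.1 (b), applied to the idempotent $e-c_j$, shows that $X(\tau)\in\mathbb V(c_j,0)$. Thus $2\tau_j=\langle v_j,X(\tau)\rangle=0$. By induction, $\mathcal X^*=\{\Lambda u\}$, and $\Delta(X(\tau))=\tau_0$.

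By Lemma 2.1 (a), each element $u_j+\tau_j^2c_j+\tau_jv_j$ lies in $\mathcal K$. Subtracting their sum from $X(\tau)$ leaves a linear combination of the frame. Its coefficients are nonnegative if $0<\tau_d\le1$ and $\tau_{j-1}\ge\tau_j^2$ for all $j$, and positive if the latter inequalities are strict. Hence such $X(\tau)$ are feasible, and $\mathcal F$ contains a point $\hat x\in\operatorname{int}(\mathcal K)$.

We can now verify the assumptions. The point $y=0$ is feasible for (SCLP). The identity $\langle\hat x,A(y)\rangle=\langle c,\hat x\rangle-b^Ty$ and the independence of the $a_i$ show that the level sets of (SCLP) are compact. This proves (S1). If (S2) failed, separation would give a nonzero $z\in\mathcal K$ with $\langle a_i,z\rangle=0$ for all $i$ and $\langle c,z\rangle\le0$. This contradicts $\mathcal X^*=\{\Lambda u\}$.

Finally, let $\epsilon=\delta^\gamma$, $\tau_d=\epsilon$ and $\tau_{j-1}=\tau_j^2$ for all $j$. Then $x=X(\tau)$ is feasible, $\Delta(x)=\delta$, and

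$$x=(\Lambda-\epsilon)u+\epsilon v_d+\epsilon c_{d+1}+O(\epsilon^2).$$

By Lemma 2.1 (a) and (c), the element $x$ has $\operatorname{tr}u$ eigenvalues of the form $\Lambda-\epsilon+O(\epsilon^2)$. If $\chi=1$, one further eigenvalue equals $\epsilon$. The remaining eigenvalues are nonnegative and $O(\epsilon^2)$. Since $\lambda\ln\lambda-\lambda\le0$ on $[0,1]$, we obtain

$$H(\Lambda u,x^0)-H(x,x^0)\ge\epsilon\operatorname{tr}(u)\ln\Lambda+\chi\epsilon\ln(1/\epsilon)+\epsilon\langle\ln x^0,v_d+c_{d+1}-u\rangle-O(\epsilon^2).$$

For small $\epsilon$, this is at least $\epsilon+\chi\epsilon\ln(1/\epsilon)\ge\gamma\,\Omega(\delta)$. $\square$

These two lemmas give the second main result.

**Theorem 5.1** *Let $\mathcal K$ be a nonpolyhedral symmetric cone of rank $r$ with $\kappa$ simple factors. Let $x^0\in\operatorname{int}(\mathcal K)$ and $\sigma_k\to\infty$, and let $\{x^k\}$ be generated by (12). Recall that*

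$$\psi(t)=\begin{cases}(1/t)^{1/(1-2^{\kappa-r})}&\text{if there is no half-line factor},\\[2pt] (\ln t/t)^{1/(1-2^{\kappa-r})}&\text{otherwise}.\end{cases}$$

(a) *Every SCLP over $\mathcal K$ satisfying (S1) and (S2) has $\Delta(x^k)=O(\psi(\sigma_k))$.*

(b) *Some SCLP over $\mathcal K$ satisfying (S1) and (S2), and depending only on $\mathcal K$ and $x^0$, has $\liminf_k\Delta(x^k)/\psi(\sigma_k)>0$.*

**Proof.** By (13), it suffices to study $\delta(t):=\Delta(x(t))$ for large $t$. Define

$$W(t)=\max_{x\in\mathcal F}\{H(\bar x,x^0)-H(x,x^0)-t\Delta(x)\}.$$

The maximum is attained at $x(t)$, and the choice $x=\bar x$ shows that $W(t)\ge0$.

(a) From $W(t)\ge0$ we get $t\delta(t)\le H(\bar x,x^0)$, so $\delta(t)\to0$. Lemma 5.1 then gives $t\delta(t)\le C\Omega(\delta(t))$. If $\delta(t)\ge t^{-2}$, then $\ln(1/\delta(t))\le2\ln t$, and hence

$$\delta(t)^{1-\gamma}\le C(\ln t)^\chi/t.$$

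Otherwise $\delta(t)<t^{-2}\le\psi(t)$. In both cases, $\delta(t)\le C\psi(t)$.

(b) Take the problem of Lemma 5.2. For each fixed $a>0$, the definitions give

$$\lim_{t\to\infty}\frac{\Omega(a\psi(t))}{t\psi(t)}=\frac{a^\gamma}{(1-\gamma)^\chi}.\tag{19}$$

The function $\Omega$ is increasing near zero. Therefore Lemma 5.1, part (a) and (19) imply $W(t)\le Ct\psi(t)$.

For a lower bound, choose $a>0$ so small that $\gamma a^\gamma>2a$, and use Lemma 5.2 with $\delta=a\psi(t)$. By (19), for large $t$,

$$W(t)\ge\gamma\,\Omega(a\psi(t))-at\psi(t)\ge at\psi(t).$$

Since $M\psi(Mt)/\psi(t)\to M^{-\gamma/(1-\gamma)}$, these two bounds allow us to fix $M>1$ such that $W(Mt)\le W(t)/2$ for large $t$. Inserting $x(t)$ into the definition of $W(Mt)$ gives $W(Mt)\ge W(t)-(M-1)t\delta(t)$. Consequently,

$$\delta(t)\ge\frac{W(t)}{2Mt}\ge\frac a{2M}\psi(t).\qquad\square$$

## 6 Conclusions and remarks

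The estimate (3) has the same form on all symmetric cones, but its best possible refinements do not. For convex objectives on a nonpolyhedral cone, the summability that follows from (4) is the only restriction on a lower bound for the errors. On an orthant, a strictly stronger condition is necessary and sufficient. For linear objectives on a nonpolyhedral cone, the worst-case order is determined by $r-\kappa$ and by whether a half-line factor is present. In particular, adding one half-line factor to a cone that has none leaves the exponent unchanged but introduces a logarithm.

Two questions remain. The objectives constructed in Theorem 4.1 are Lipschitz but not differentiable, and we have not determined which rates are attainable by smooth objectives. Also, Theorem 5.1 concerns the dual objective error, with constants that depend on the instance. It does not give the worst-case rate of the primal sequence $\{y^k\}$.
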